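# Generalization errors of the higher-order perceptron in the worst learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron of order $p$ with $m$ inputs outputs the sign of a polynomial with $N=\binom{m+p}{p}$ weights. We study the largest generalization error among all such machines that fit $t$ examples. Suppose that the target is linear and that the input density is bounded, has bounded support and is bounded away from zero on some ball. For $p\ge3$ the error is then of order $(\log t)/t$. For $p\ge4$ its asymptotic coefficient lies between $c_0N/m$ and $pN/(m+1)$, where $c_0>0$ is an absolute constant. Thus for fixed $p\ge4$ the coefficient has order $m^{p-1}$, whereas the Vapnik–Chervonenkis bound gives $m^p$. The upper bound holds for every realizable target and every bounded density of bounded support.

## 1. Introduction

A learning rule that stops once its examples are classified correctly may return any of many machines. The largest error among them, the error of the *worst learning*, is what fitting the examples guarantees. Three lines of work bear on this quantity for a perceptron of order $p$ with $m$ inputs and $N=\binom{m+p}{p}$ weights.

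- The Vapnik–Chervonenkis (VC) theory bounds the error by $O(N\log t/t)$ [3]. Distribution-dependent refinements change the argument of the logarithm but keep the factor $N$ [6, 9]. For halfspaces the bound is attained, up to a constant, by discrete distributions depending on $t$ [12, 14]. Hanneke and Xu [10] characterize the classes and targets for which a suitably chosen fixed distribution produces the rate $(\log t)/t$.

- Asymptotic statistics gives universal $1/t$ laws for the entropic error of regular machines [1]. Regularity fails when a machine of high order learns a linear rule, because many non-proportional weight vectors represent the target exactly.

- Feng [5] studied the worst learning of $\operatorname{sign}(x_1)$ by extreme value theory. He took inputs on $m$ parallel lines as a model of general inputs, and stated a law proportional to $t^{-p}$ for the $p$-order perceptron [5, theorem 2].

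We show how small this error can actually be, taking a $p$-order perceptron to mean the sign of a polynomial of degree at most $p$. Let the target be $\operatorname{sign}(x_1)$. Let the input density be bounded, of bounded support, and bounded away from zero on some ball. For every $m\ge1$ and $p\ge4$ we prove that the mean error $\epsilon(t,m,p)$ of the worst learning satisfies

$$
c_0\frac Nm\le\liminf_{t\to\infty}\frac{t\,\epsilon(t,m,p)}{\log t}\le\limsup_{t\to\infty}\frac{t\,\epsilon(t,m,p)}{\log t}\le\min\Big\{\frac{pN}{m+1},\,N-1\Big\},
\tag{1}
$$

with an absolute constant $c_0>0$. The coefficient therefore has order $m^{p-1}$ for fixed $p$, and order $p^m$ for fixed $m$. The law $t^{-p}$ fails, and even $1/t$ is impossible. At the same time, for fixed $p$ the VC bound is too large by a factor of order $m$. For uniform inputs on Feng's lines the coefficient is $m\lfloor(p-1)/2\rfloor$, so those lines do not represent general inputs.

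For the lower bound we construct a non-negative polynomial with many movable zeros. We steer the zeros into large gaps between the examples, and then lower the polynomial so that it misclassifies the gaps. This draws on maximal spacings [11] and on the Hilbert–Robinson method of perturbing a sum of squares that vanishes on a grid (see [13]).

For the upper bound we count the machines whose boundaries pass through $N-1$ examples. They correspond to facets of a random polytope, and most of these facets turn out to be too large to be numerous. Counting by volume is familiar from cap coverings [2], and comparison with a subsample from Clarkson and Shor [4]. We combine these ideas with a determinant inequality of Gressman [7].

## 2. The set-up

### 2.1. The model

The inputs $\xi(1),\xi(2),\ldots\in\mathbb R^m$ are independent with law $\mu$. Put

$$
\Phi(x)=(x^\alpha)_{|\alpha|\le p}\in\mathbb R^N,\qquad f_w(x)=w\cdot\Phi(x).
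$$

The machine with weights $w\ne0$ outputs $\operatorname{sign}f_w$. The target $T$ is one such machine.

*Assumption 1.* The law $\mu$ has a bounded density and bounded support.

*Assumption 2.* The target is $T(x)=\operatorname{sign}(x_1)$, and the density is bounded below by a positive constant on some ball.

Assumption 1 is in force except in example 1 and remark 2. Assumption 2 is needed only for the lower bound. By an affine change of variables it covers every non-constant linear target.

We write $\langle\cdot\rangle$ for expectation and $|S|$ for Lebesgue measure. Limits in $t$ are taken with $m,p,\mu,T$ fixed. Positive constants $c,C$ may depend on any fixed parameter, but not on $t$.

### 2.2. Generalization errors

Let $Y(x)=T(x)\Phi(x)$ and $Y_\tau=Y(\xi(\tau))$. The error of $w$ is $e(w)=\mu\{x:w\cdot Y(x)<0\}$. Define

$$
W_t=\sup\{e(w):w\cdot Y_\tau>0\text{ for all }\tau\le t\},\qquad \epsilon(t,m,p)=\langle W_t\rangle .
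$$

Zero sets of non-zero polynomials have probability zero, so $e$ is continuous away from $0$. Hence $W_t$ is also the supremum of $e$ over the non-zero elements of the closed cone

$$
V_t=\{w:w\cdot Y_\tau\ge0\text{ for all }\tau\le t\}.
$$

The sets $\{f_vf_w<0\}$ form a class of finite VC dimension. The $\varepsilon$-net theorem [3] therefore gives a constant $C$ such that, for $t\ge2$ and with probability at least $1-t^{-N-1}$,

$$
\mu\{f_vf_w<0\}\le C\frac{\log t}{t}\quad\text{whenever }\{f_vf_w<0\}\text{ contains none of }\xi(1),\ldots,\xi(t).
\tag{2}
$$

In particular, $W_t\le C\log t/t$ on this event.

### 2.3. Extreme rays

Put $n=N-1$. Almost surely any $N$ of the $Y_\tau$ are linearly independent. For $t\ge N$ the cone $V_t$ is then pointed and has non-empty interior. Each extreme ray is orthogonal to exactly $n$ of the $Y_\tau$, and we call these examples its *base*.

Let $M_t$ be the number of extreme rays. A bounded cross-section of $V_t$ is a simple $n$-dimensional polytope with $M_t$ vertices. Barycentric subdivision therefore divides $V_t$ into $n!M_t$ cones, each generated by $N$ non-zero vectors.

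If $\pm v$ are the unit vectors orthogonal to $Y_1,\ldots,Y_n$, then

$$
\langle M_t\rangle=\binom tn\Big\langle\sum_\pm(1-e(\pm v))^{t-n}\Big\rangle .
\tag{3}
$$

## 3. The upper bound

In this section the target is any machine of order $p\ge1$. After an affine change of variables, $\mu$ is supported in $[0,1]^m$. The exponent that governs the argument is

$$
\kappa=\sum_{|\alpha|\le p}\alpha_1=\frac{pN}{m+1}.
$$

The equality follows from the symmetry of $\alpha_1,\ldots,\alpha_m$ and $p-|\alpha|$.

Our first lemma says that a set of large measure contains a well-conditioned interpolation set. It is a form of Oberlin's affine curvature condition, whose exponent was identified in general by Gressman [8]. We prove the version needed here.

*Lemma 1.* For every $\beta>\kappa$ there is $c>0$ such that every Borel set $S\subset[0,1]^m$ of positive measure contains points $x^{(1)},\ldots,x^{(N)}$ with

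$$
|\det(\Phi(x^{(1)}),\ldots,\Phi(x^{(N)}))|\ge c|S|^\beta .
$$

*Proof.* Choose $\gamma\in(0,1)$ with $\kappa\gamma^{-m}=\beta$, and put $S_1=S$. Given a set $S_i$ in the variables $x_i,\ldots,x_m$, let $\lambda(x_{i+1},\ldots,x_m)$ be the length of its fibre. With $A=\sup_{0<s\le1}s|\{\lambda\ge s\}|$ we have

$$
|S_i|=\int_0^1|\{\lambda\ge s\}|\,ds\le\int_0^1\min(1,A/s)\,ds\le\frac{A^\gamma}{1-\gamma}.
$$

So we can choose $s_i\in(0,1]$ such that $S_{i+1}=\{\lambda\ge s_i\}$ satisfies $s_i|S_{i+1}|\ge c|S_i|^{1/\gamma}$. At the last step $S_{m+1}$ is a single point, of measure one. Induction gives

$$
s_1\cdots s_m\ge c|S|^{\gamma^{-m}}.
\tag{4}
$$

Construct finite sets $G_i\subset S_i$ backwards, starting from $G_{m+1}=S_{m+1}$. Above each point of $G_{i+1}$ choose $p+1$ points of $S_i$ at mutual distances at least $s_i/(2p+2)$. This is possible because the fibre has length at least $s_i$.

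Let $g$ have degree at most $p$ and lexicographically leading term $x^\alpha$, with coefficient one. We claim that

$$
\max_{G_1}|g|\ge c\prod_i s_i^{\alpha_i}.
\tag{5}
$$

Write $g=x_1^{\alpha_1}g_1(x_2,\ldots,x_m)$ plus terms of lower degree in $x_1$. By induction on the number of variables, $|g_1|\ge c\prod_{i\ge2}s_i^{\alpha_i}$ at some point of $G_2$. Lagrange's formula for the leading coefficient, at $\alpha_1+1$ points above it, proves (5).

Orthogonalize the monomials in $\ell^2(G_1)$ in increasing lexicographic order. By (5), their Gram determinant is at least $c(s_1\cdots s_m)^{2\kappa}$. Since $G_1$ has $(p+1)^m$ points, the Cauchy–Binet formula and (4) give the lemma. □

Let $\Delta(x^{(1)},\ldots,x^{(n)})$ be the $n$-dimensional volume of the parallelepiped spanned by $\Phi(x^{(1)}),\ldots,\Phi(x^{(n)})$.

*Lemma 2.* For every $\beta>\kappa$ there is $C$ such that, for all $\delta>0$ and all Borel sets $S$ with $\mu(S)>0$,

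$$
\mu^{\otimes n}\big(S^n\cap\{\Delta\le\delta\}\big)\le C\delta^{1/\beta}\mu(S)^{n-1}.
$$

*Proof.* We use the following case of [7, theorem 2]. Let $\nu$ be a probability measure on $\mathbb R^N$ giving mass zero to every proper subspace, and let $0<a\le1$. Suppose that every centred ellipsoid of $\nu$-measure at least $a$ has product of semi-axes at least $A$. Then

$$
\nu^{\otimes N}\{|\det|<c_NA\}\le C_Na,
$$

where $c_N,C_N>0$ depend only on $N$.

Take for $\nu$ the law of $\Phi(\xi)$ given $\xi\in S$. If a centred ellipsoid $E$ has $\nu(E)\ge a$, then $[0,1]^m\cap\Phi^{-1}(E)$ has Lebesgue measure at least $ca\mu(S)$. By lemma 1 and Hadamard's inequality, the product of the semi-axes of $E$ is at least $c(a\mu(S))^\beta$. It follows that

$$
\nu^{\otimes N}\{|\det|\le\delta\}\le C\delta^{1/\beta}/\mu(S)\qquad(\delta>0).
$$

Since $|\Phi|\le\sqrt N$ on the cube, $|\det|$ is at most $\sqrt N$ times the value of $\Delta$ at the first $n$ points. Multiplying by $\mu(S)^n$ finishes the proof. □

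*Lemma 3.* For every $b>\kappa$ we have $\langle M_t\rangle=O(t^b)$.

*Proof.* Call an extreme ray of $V_t$ *thin* if its base has $\Delta\le t^{-b}$.

For any extreme ray, the origin and the $n$ vectors $Y_\tau$ of its base span a facet of $\operatorname{conv}(0,Y_1,\ldots,Y_t)$. This facet has area $\Delta/n!$, and distinct rays give distinct facets. The polytope lies in a ball of radius $\sqrt N$, so its surface area is bounded. Hence at most $Ct^b$ rays are not thin.

Let $t$ be large and put $r=\lfloor t/2\rfloor$. By exchangeability, the mean number of thin rays is $\binom tn/\binom{t-r}{n}\le C$ times the mean number whose base lies among the last $t-r$ examples.

A vector $v\neq 0$ on such a ray belongs to $V_r$. It therefore lies in one of the $n!M_r$ cones of section 2.3, say that generated by $w_1,\ldots,w_N$. If $v\cdot Y_\tau=0$, then $w_j\cdot Y_\tau\le0$ for some $j$. The whole base thus lies in

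$$
S=\bigcup_{j=1}^N\{x:w_j\cdot Y(x)\le0\},\qquad \mu(S)\le NW_r .
$$

These $n!M_r$ sets are determined by the first $r$ examples.

Condition on those examples and fix $\beta\in(\kappa,b)$. If (2) holds at time $r$, lemma 2 bounds the conditional mean number of these rays by

$$
CM_r\,t^n\,t^{-b/\beta}\Big(\frac{\log t}{t}\Big)^{n-1}=CM_r\,t^{1-b/\beta}(\log t)^{n-1}=o(1)M_r .
$$

The failure of (2) contributes at most $2t^nr^{-N-1}=O(1)$. For all large $t$ we conclude that

$$
\langle M_t\rangle\le Ct^b+\tfrac12\langle M_{\lfloor t/2\rfloor}\rangle .
$$

The lemma follows by induction. □

We now pass from the number of extreme rays to the error of every machine in $V_t$.

*Theorem 1.* Under assumption 1, for all $m,p\ge1$ and every target realizable at order $p$,

$$
\limsup_{t\to\infty}\frac{t\,\epsilon(t,m,p)}{\log t}\le\min\Big\{\frac{pN}{m+1},\,N-1\Big\}.
$$

*Proof.* We show that $\langle M_t\rangle=O(t^b)$ bounds the upper limit by $b$. This suffices, by lemma 3 and the trivial bound $M_t\le2t^n$.

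Fix $b'>b$, and put $L=\lceil\log t\rceil$ and $r=\lfloor t/L\rfloor$. A *candidate* is a unit vector orthogonal to $n$ of $Y_1,\ldots,Y_{tL}$. At least $t-n$ of the first $t$ examples are independent of a given candidate. By (3), the probability that $V_t$ contains a candidate with error exceeding $b'\log t/t$ is at most

$$
\begin{aligned}
\binom{tL}{n}\Big\langle\sum_\pm I_{\{e(\pm v)>b'\log t/t\}}(1-e(\pm v))^{t-n}\Big\rangle
&\le\frac{\binom{tL}{n}}{\binom rn}\,t^{-b'(1-r/t)}\langle M_r\rangle\\
&\le CL^{2n}t^{b-b'}\longrightarrow0 .
\end{aligned}
$$

The hyperplanes orthogonal to $Y_1,\ldots,Y_{tL}$ cut $V_t$ into closed pointed cones. Given $w\in V_t\setminus\{0\}$, choose such a cone containing $w$, and a unit vector $v$ on one of its extreme rays. Then $v$ is a candidate in $V_t$, and $f_vf_w\ge0$ at all $tL$ examples. If (2) holds at time $tL$, then

$$
e(w)\le e(v)+\mu\{f_vf_w<0\}\le e(v)+C/t .
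$$

Thus $W_t\le(b'\log t+C)/t$ with probability tending to one. Also $W_t\le C\log t/t$ except with probability $t^{-N-1}$, and $W_t\le1$ always. Take expectations and let $b'\downarrow b$. □

## 4. The lower bound

We first construct polynomials with movable zeros. Let $B'\subset\mathbb R^l$ be an open ball and $K\supset B'$ a compact set.

A *movable family* of degree $D$ and rank $R$ consists of polynomials $q_u,\ell_{1,u},\ldots,\ell_{J,u}$ of degree at most $D$, and distinct points $z_1(u),\ldots,z_J(u)\in B'$. All depend smoothly on $u$ in a non-empty open subset of $\mathbb R^R$, and satisfy the following conditions.

(a) The polynomial $q_u$ vanishes at each $z_j(u)$ with positive definite Hessian, and is positive on the rest of $K$.

(b) We have $\ell_{i,u}(z_j(u))=\delta_{ij}$.

(c) The map $u\mapsto(z_1(u),\ldots,z_J(u))$ has rank $R$ everywhere.

For instance, $q_u(y)=|y-u|^2$ with $\ell_{1,u}=1$ has degree $2$ and rank $l$. To obtain larger ranks, put

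$$
R(l,D)=\#\big\{\alpha\in\{0,\ldots,\lfloor D/2\rfloor-1\}^l:\ 2\le|\alpha|\le D,\ |\alpha|\equiv D\pmod 2\big\},
\tag{6}
$$

with $R(0,D)=0$.

*Lemma 4.* If $R(l,D)\ge1$, then for every $B'$ and $K$ there is a movable family of degree $D$ and rank $R(l,D)$.

*Proof.* Put $d=\lfloor D/2\rfloor$ and $\Gamma=\{0,\ldots,d-1\}^l$. By an affine change of variables we may suppose that $\Gamma\subset B'$. Write $\sigma(y)=\sum_iy_i$ and $\Lambda=\{D-1,D-3,\ldots,D-2d+1\}$. The polynomial

$$
q(y)=\sum_{i=1}^l\prod_{k=0}^{d-1}(y_i-k)^2+\prod_{k\in\Lambda}(\sigma(y)-k)^2
$$

has degree $2d\le D$. Its zero set is $Z=\{z\in\Gamma:\sigma(z)\in\Lambda\}$, and its Hessian is positive definite there. Enumerate $Z$ as $z_1^0,\ldots,z_J^0$.

Let $(y)_\alpha=\prod_i\prod_{k=0}^{\alpha_i-1}(y_i-k)$. At a non-negative integer point $z$, this is non-zero exactly when $z\ge\alpha$ coordinatewise. The polynomials $(y)_z$, $z\in Z$, therefore have an invertible triangular evaluation matrix on $Z$. Inverting it gives Lagrange polynomials $\ell_j$ of degree less than $D$. The same inversion works smoothly for nearby configurations, which will give (b).

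For each $\alpha$ counted in (6), define

$$
g_\alpha(y)=(y)_\alpha\prod_{k\in\Lambda,\ k>|\alpha|}(\sigma(y)-k)^2 .
$$

This polynomial has degree $D$. It vanishes on $Z$: the first factor vanishes when $\sigma(z)<|\alpha|$, the second vanishes when $\sigma(z)>|\alpha|$, and parity excludes equality.

We claim that for $u\ne0$ the gradient of $g=\sum_\alpha u_\alpha g_\alpha$ is non-zero somewhere on $Z$. Among the indices with $u_\alpha\ne0$, take those of largest degree, and let $\alpha$ be the lexicographically largest of these. Let $i$ be its first non-zero coordinate, and put $z=\alpha-e_i\in Z$. Consider any $\alpha'$ with $u_{\alpha'}\ne0$.

- If $|\alpha'|<|\alpha|$, then $g_{\alpha'}$ contains the factor $(\sigma(y)-\sigma(z))^2$. Its gradient vanishes at $z$.

- If $|\alpha'|=|\alpha|$, then $\partial_ig_{\alpha'}(z)=0$ unless $\alpha'_h\le\alpha_h$ for every $h\ne i$. These inequalities make $\alpha'$ either equal to $\alpha$ or lexicographically larger. Hence $\alpha'=\alpha$.

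Finally $\partial_ig_\alpha(z)\ne0$, because its only factor vanishing at $z$ is $y_i-\alpha_i+1$. This proves the claim.

Now put $Q=q+\sum_\alpha u_\alpha g_\alpha+\sum_j\lambda_j\ell_j$, and consider the equations

$$
\nabla Q(z_j)=0,\qquad Q(z_j)=0\qquad(1\le j\le J).
$$

At $u=0$, $\lambda=0$, $z_j=z_j^0$, their Jacobian in $(z,\lambda)$ is block triangular. Its diagonal blocks are the Hessians of $q$ and an identity matrix. The implicit function theorem gives smooth solutions $z_j(u),\lambda_j(u)$. Let $q_u$ be the resulting polynomial $Q$.

Because every $g_\alpha$ vanishes on $Z$, the derivative of $\lambda$ at $0$ is zero. The derivative of $z_j$ in the direction $u$ is therefore $-(\nabla^2q(z_j^0))^{-1}\nabla g(z_j^0)$. The claim gives (c) near $u=0$. For small $u$, the polynomial $q_u$ has positive definite Hessian on fixed small balls about the $z_j^0$ and is positive on the rest of $K$. This gives (a). □

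Each degree of freedom of the zeros can be converted into generalization error. We do this in two ways, the second of which uses the full degree $p$.

*Lemma 5.* Let assumptions 1 and 2 hold, and let $p\ge3$. Suppose that movable families of rank $R$ exist for all $B',K$ in one of the following cases:

(i) $l=m$ and $D=p-1$, in which case put $\theta=1/m$;

(ii) $l=m-1\ge1$ and $D=p$, in which case put $\theta=1/(2m)$.

Then $\liminf_{t\to\infty}t\,\epsilon(t,m,p)/\log t\ge\theta R$.

*Proof.* Shrinking the ball of assumption 2, and reflecting $x_1$ and the labels if necessary, we may suppose that it lies in $\{x_1>0\}$. Let $a>0$ be the first coordinate of its centre, and put $\eta=1/(t\log t)$. Define

$$
\begin{aligned}
&\pi x=x, &&\psi(x)=0 &&\text{in case (i)},\\
&\pi x=(x_2,\ldots,x_m), &&\psi(x)=a(x_1-a)^2/\eta &&\text{in case (ii)}.
\end{aligned}
$$

Take for $B'$ the image under $\pi$ of the concentric open ball of half the radius. Take for $K$ a closed ball containing $\pi(\operatorname{supp}\mu)$. Fix a small $\zeta>0$.

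*Step 1: coordinates.* Ranks are lower semicontinuous, so we can restrict $u$ to an open set on which each map $(z_1,\ldots,z_j)$ has constant rank $R_j$. Put $R_0=0$ and $\rho_j=R_j-R_{j-1}$, so that $\sum_j\rho_j=R$.

At a point $u^*$ of this set, successively choose $\rho_j$ coordinates of $z_j$ whose differentials are independent of one another and of those already chosen. Together they form new local coordinates $u=(u_1,\ldots,u_J)$ on a cube about $u^*$, where $u_j$ consists of $\rho_j$ coordinates of $z_j$. Since the ranks are constant, $z_j$ depends only on $u_1,\ldots,u_j$.

Let $H_j$ be the quadratic form given by half the Hessian of $q_{u^*}$ at $z_j(u^*)$. Choose small disjoint balls $B_j\subset B'$ about the $z_j(u^*)$, and then a smaller closed cube. We can arrange that $z_j(u)$ stays in the concentric half of $B_j$, that $q_u\ge c$ on $K\setminus\bigcup_jB_j$, and that

$$
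(1-\zeta)H_j(y-z_j(u))\le q_u(y)\le(1+\zeta)H_j(y-z_j(u))\qquad(y\in B_j).
\tag{7}
$$

*Step 2: empty ellipsoids.* Put

$$
E_j(z,s)=\{x:\psi(x)+H_j(\pi x-z)\le s^2\}.
$$

Its volume is a constant times $s^m$ in case (i), and a constant times $\eta^{1/2}s^m$ in case (ii). For $\rho_j>0$ and each possible centre $z=z_j(u)$, choose $s_j=s_j(z)$ so that

$$
\mu(E_j(z,s_j))=(1-\zeta)\theta\rho_j\frac{\log t}{t}.
\tag{8}
$$

The density is bounded above and below near these centres. Hence $cs_*\le s_j\le Cs_*$ uniformly, where $s_*^m=\log t/t$ in case (i) and $s_*^m=\eta^{-1/2}\log t/t$ in case (ii). In both cases $s_*=t^{-\theta+o(1)}$.

Consider the first $t'$ examples, where $t'$ is an independent Poisson variable of mean $(1+\zeta)t$. They form a Poisson process, and $t'\ge t$ with probability tending to one.

Choose $u_1,u_2,\ldots$ in order. At a step with $\rho_j>0$, let $u_j$ range over a grid whose mesh is a large constant times $s_*$. This produces $t^{\theta\rho_j-o(1)}$ disjoint ellipsoids (8), all inside $\pi^{-1}(B_j)$. Earlier steps have not examined this region. Given those steps, the ellipsoids are therefore empty independently, each with probability $t^{-(1-\zeta^2)\theta\rho_j}$. With probability tending to one some ellipsoid is empty, and we choose the first such value of $u_j$. Later choices do not move $z_j$.

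Thus, with probability tending to one, we find $u$ such that none of the ellipsoids $E_j(z_j,s_j)$ with $\rho_j>0$ contains any of the first $t$ examples.

*Step 3: the machine.* Put $h_j=(1-2\zeta)s_j^2$ if $\rho_j>0$, and $h_j=-s_*^2$ otherwise. Let

$$
\tilde q=q_u-\sum_jh_j\ell_{j,u}.
$$

For large $t$ this is positive on $K\setminus\bigcup_jB_j$. On $B_j$, property (b) gives

$$
|\tilde q(y)-q_u(y)+h_j|\le Cs_*^2|y-z_j|\le Cs_*\big(s_*^2+H_j(y-z_j)\big).
\tag{9}
$$

Define a polynomial of degree at most $p$ by

$$
f(x)=\begin{cases}x_1\tilde q(x)&\text{in case (i)},\\ x_1(x_1-a)^2+\eta\,\tilde q(\pi x)&\text{in case (ii)}.\end{cases}
$$

In case (ii), $\tilde q$ is uniformly bounded on $K$. So, on the support of $\mu$, $f$ has the sign of $x_1$ unless $|x_1|\le C\eta$ or $|x_1-a|\le C\eta^{1/2}$. The first slab has mass $O(\eta)=o(1/t)$, and contains none of the $t$ examples with probability tending to one. In the second slab, $f/\eta=(1+o(1))\psi+\tilde q\circ\pi$.

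Write $F=f/x_1$ in case (i), and $F=f/\eta$ on the second slab in case (ii). Then $F>0$ when $\pi x\in K\setminus\bigcup_jB_j$. When $\pi x\in B_j$, put $P_j=\psi(x)+H_j(\pi x-z_j)$. Equations (7) and (9) give, uniformly,

$$
(1-\zeta-o(1))P_j-h_j-o(s_*^2)\le F\le(1+\zeta+o(1))P_j-h_j+o(s_*^2).
$$

The left inequality shows that $F>0$ outside the chosen ellipsoids. Hence $f$ classifies all $t$ examples correctly. Since $(1+\zeta)(1-2\zeta)<1$, the right inequality shows that $f<0$ on $E_j(z_j,(1-2\zeta)s_j)$ whenever $\rho_j>0$. The target is $+1$ there.

Shrinking an ellipsoid by the factor $1-2\zeta$ removes at most a fraction $C_1\zeta$ of its $\mu$-mass, where $C_1$ depends only on $m$ and the density bounds. Summing (8), we obtain

$$
W_t\ge(1-C_1\zeta)(1-\zeta)\,\theta R\,\frac{\log t}{t}
$$

with probability tending to one. Take expectations and let $\zeta\downarrow0$. □

*Theorem 2.* Under assumptions 1 and 2, for $m\ge1$ and $p\ge3$,

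$$
\liminf_{t\to\infty}\frac{t\,\epsilon(t,m,p)}{\log t}\ge\max\Big\{1,\ \frac{R(m,p-1)}m,\ \frac{R(m-1,p)}{2m}\Big\}.
\tag{10}
$$

For $p\ge4$ the right-hand side is at least $\frac1{2m}\binom{m-1}{p}$, and also at least $c_0N/m$ for an absolute constant $c_0>0$.

*Proof.* Apply lemma 5 to the family $|y-u|^2$ and to the families of lemma 4. This gives (10). For $p\ge4$, the vectors in $\{0,1\}^{m-1}$ with $p$ ones show that $R(m-1,p)\ge\binom{m-1}{p}$.

For the last assertion, let $l\ge1$, $D\ge4$, $d=\lfloor D/2\rfloor$ and $P=\binom{l+D}{D}$. The number of multi-indices of a given degree is non-decreasing in the degree. So at least $P/2$ of those with $|\alpha|\le D$ have the parity of $D$. At most $l\le36P/l$ of these have $|\alpha|\le1$. The number with some coordinate at least $d$ is at most

$$
l\binom{l+D-d}{D-d}\le lP(1+l/D)^{-d}\le lP(1+l/6)^{-2}\le36P/l,
$$

where we used $D\le3d$ and $d\ge2$. Thus $R(l,D)\ge P/4$ for $l\ge288$.

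For each $l<288$, counting only the indices with $|\alpha|<d$ shows that $R(l,D)/P$ stays bounded away from zero as $D\to\infty$. Consequently $R(l,D)\ge cP$ with an absolute constant $c$, apart from finitely many pairs $(l,D)$.

If $m\ge p$, take $(l,D)=(m-1,p)$, so that $P=mN/(m+p)\ge N/2$. If $p>m$ and $p\ge5$, take $(l,D)=(m,p-1)$, so that $P=pN/(m+p)\ge N/2$. Only finitely many pairs $(m,p)$ remain. The term $1$ in (10) covers them after $c_0$ is decreased. □

Theorems 1 and 2 prove (1).

*Remark 1.* For fixed $p\ge4$ and $m\to\infty$, the lower and upper limits in (1) both lie between

$$
(1-o(1))\frac{m^{p-1}}{2\,p!}\qquad\text{and}\qquad(1+o(1))\frac{m^{p-1}}{(p-1)!}.
$$

For all $m$ and all $p\ge4$, the two bounds in (1) differ by a factor at most $\min(m,p)/c_0\le(\log_2N)/c_0$.

*Example 1.* Consider Feng's input model. Let $\xi_1$ be uniform on $[-1,1]$, and let $(\xi_2,\ldots,\xi_m)$ be independently uniform on the set consisting of the origin and the $m-1$ coordinate unit vectors. For the target $\operatorname{sign}(x_1)$, $p\ge3$ and $k=\lfloor(p-1)/2\rfloor$, we have

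$$
\epsilon(t,m,p)\sim mk\,\frac{\log t}{t}.
$$

For the upper bound, both labels occur on every line except with exponentially small probability. On each line a fitting polynomial then has a root in the gap between examples containing $0$. It has two roots in every other interior gap on which it errs, so there are at most $k$ such gaps. The central and end gaps have total mean mass $O(1/t)$. Placing the segments end to end, each interior gap has mass at most the largest spacing of $t$ uniform points on $[0,1]$, whose mean is $(t+1)^{-1}\sum_{i\le t+1}1/i$.

For the lower bound, the Poisson argument of step 2 finds, with probability tending to one, $k$ disjoint empty intervals $[a_{ij},b_{ij}]\subset(0,1)$ on the $i$th line, each of mass $(1-\zeta)\log t/t$. Put $q_i=x_1\prod_{j\le k}(x_1-a_{ij})(x_1-b_{ij})$. These polynomials are monic of degree $2k+1$, so $q_1+\sum_{i\ge2}x_i(q_i-q_1)$ has degree at most $p$. It fits the examples and errs on all $mk$ intervals.

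*Remark 2.* Assumption 1 cannot be dropped from theorem 1, as the familiar moment-curve construction shows. Let $s$ be uniform on $[1,3]$, take $\xi=(s-2,s^{p+1},\ldots,s^{(p+1)^{m-1}})$, and keep the target $\operatorname{sign}(x_1)$. Polynomials of degree at most $p$ restrict to the span of $N$ distinct powers of $s$. Any $N-1$ distinct positive zeros can be prescribed, and by Descartes' rule they are simple and are the only positive zeros. Put one at $s=2$, pairs at the ends of large gaps, and a spare one, if any, at $s=4$. The coefficient of $(\log t)/t$ is then at least $\lfloor(N-2)/2\rfloor$.

## 5. Conclusions

For a linear target and a density satisfying assumptions 1 and 2, the worst learning of a perceptron of order $p\ge3$ has error of order $(\log t)/t$. For fixed $p\ge4$ its coefficient has order $m^{p-1}$. The corresponding coefficient has order $m$ on Feng's lines and can have order $m^p$ on a curve, so it is not independent of the input distribution.

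We have not found the exact coefficient for a density, nor shown that the limit in (1) exists. It remains open whether the factor $p$ in theorem 1 can be replaced by an absolute constant, and how the coefficient grows with $m$ when $p=3$.

## References

[1] Amari S and Murata N 1993 Statistical theory of learning curves under entropic loss criterion *Neural Comput.* **5** 140–53

[2] Bárány I and Larman D G 1988 Convex bodies, economic cap coverings, random polytopes *Mathematika* **35** 274–91

[3] Blumer A, Ehrenfeucht A, Haussler D and Warmuth M K 1989 Learnability and the Vapnik–Chervonenkis dimension *J. ACM* **36** 929–65

[4] Clarkson K L and Shor P W 1989 Applications of random sampling in computational geometry, II *Discrete Comput. Geom.* **4** 387–421

[5] Feng J 1998 Generalization errors of the simple perceptron *J. Phys. A: Math. Gen.* **31** 4037–48

[6] Giné E and Koltchinskii V 2006 Concentration inequalities and asymptotic results for ratio type empirical processes *Ann. Probab.* **34** 1143–216

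[7] Gressman P T 2011 On multilinear determinant functionals *Proc. Am. Math. Soc.* **139** 2473–84 (theorem numbering as in arXiv:0911.1283)

[8] Gressman P T 2019 On the Oberlin affine curvature condition *Duke Math. J.* **168** 2075–126

[9] Hanneke S 2016 Refined error bounds for several learning algorithms *J. Mach. Learn. Res.* **17**(135) 1–55

[10] Hanneke S and Xu M 2024 Universal rates of empirical risk minimization *Advances in Neural Information Processing Systems* **37** (arXiv:2412.02810)

[11] Janson S 1987 Maximal spacings in several dimensions *Ann. Probab.* **15** 274–80

[12] Kontorovich A and Larsen K G 2026 A fine-grained understanding of uniform convergence for halfspaces *Preprint* arXiv:2605.06004

[13] Reznick B 2007 On Hilbert's construction of positive polynomials *Preprint* arXiv:0707.2156

[14] Zhivotovskiy N and Hanneke S 2018 Localization of VC classes: beyond local Rademacher complexities *Theor. Comput. Sci.* **742** 27–49
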